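\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[textwidth=16cm,textheight=23cm]{geometry}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{\textit{Remark}}
\newcommand{\ee}{\mathbb E}
\newcommand{\pp}{\mathbb P}
\newcommand{\rr}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\title{Expected Improvement designs are rate-optimal\\ for the calibration of computer codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A costly computer code is usually calibrated through a Gaussian process emulator. Damblin et al.\ proposed to choose the runs by applying the Expected Improvement (EI) criterion to the sum of squared residuals, expecting that a search for the best fit would also deliver an accurate posterior distribution. We prove that it does so at the optimal rate, with no added exploration. Consider an identifiable code with $p$ parameters, more than $p$ field measurements with noise level $\lambda$, and a Mat\'ern emulator of smoothness $\nu>2$. After $M$ runs, the Kullback--Leibler divergence between the actual and surrogate posteriors is $O(M^{-2\nu/p})$ in probability, uniformly over all priors and all $\lambda\le1$, as soon as $M$ exceeds a power of $\log(e/\lambda)$. No sequential design built without the prior has a better rate, and one-shot designs need a power of $1/\lambda$ runs. The result also holds when each iteration evaluates a single residual. We show that the runs spread out with density comparable to $(SS-\min SS)^{-p/\nu}$, where $SS$ is the sum of squares. The threshold $\nu=2$ is sharp. Below it, or when the best fit is attained along a ridge, the divergence can decay as slowly as a power of $\log M$.
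\end{abstract}

\section{Introduction}

Bayesian calibration infers the parameters of a computer code from field measurements \citep{KOH}. When the code is too slow to be called within an MCMC algorithm, it is run $M$ times and replaced with a Gaussian process emulator (GPE). One then samples a surrogate posterior distribution (SPD) instead of the actual posterior distribution (APD). The design problem is to place the $M$ runs so that the two are close.

\citet{DBKPP} measured the error by the Kullback--Leibler (KL) divergence and showed that it vanishes for designs which fill the input space. They then argued heuristically that better designs would come from minimizing the sum of squared residuals with the Expected Improvement (EI) criterion of \citet{Jones}. Their proposal has two distinctive features. The criterion involves neither the prior nor the noise level, so one design can serve many calibrations. Moreover, the emulated object is the code itself, so an iteration may consist of one run at one field location. Their support for these designs was numerical.

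Later work has doubted that optimization is enough. \citet{Surer} regard the designs of Bayesian optimization as often too localized for inference, and class the method above as point estimation. \citet{Kim} obtain posterior error bounds after alternating optimization steps with random runs. Other bounds concern designs which are space-filling or drawn from a given measure, at a fixed noise level \citep{ST,Teck,Helin}. \citet{Lartaud} prove convergence for a sequential criterion built for inverse problems. The theory of EI itself concerns optimization. For a scalar objective, the runs are dense \citep{VB} and the best value converges at the minimax rate \citep{Bull,VP}. For composite objectives, \citet{AF} prove consistency. These results do not say how fast EI explores, which is what the posterior depends on.

We determine this speed for both algorithms of \citet{DBKPP}. When the kernel has smoothness $\nu>2$ and the best fit is nondegenerate, EI fills the parameter space as fast as a regular grid, up to a constant. It also bounds the error of the GPE by a small multiple of the \emph{norm of the residuals}, at every parameter value. This relative accuracy makes one design adequate for every prior and every noise level. We give matching lower bounds, and we show that the conclusion fails when $\nu\le2$, when the best fit is not isolated, and when the data can be fitted exactly. To our knowledge, these are the first convergence rates for a posterior distribution computed from an EI design.

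Several of our tools come from earlier work. The comparison of EI with the true improvement follows \citet{Bull}. Runs of large variance are counted with Gram determinants, as in \citet{DPW} and \citet{VP}, and with an auxiliary nugget, as in \citet{Iwazaki}. Design densities given by a negative power of a gap are known for one-dimensional P-algorithms \citep{CZ}. The lower bounds use the classical method of hidden bumps \citep{Novak}.

Section \ref{s2} sets out the framework and the algorithms. Section \ref{s3} states the convergence results and their optimality. Section \ref{s4} describes when EI fails, and Section \ref{s5} concludes. The proofs are gathered at the end.

\section{Calibration framework}\label{s2}

\subsection{Notations and modeling}

The code $y(x,\tau)=y_\tau(x)$ has a control variable $x$ in a compact set $\X\subset\rr^d$ and a parameter $\tau\in\T=[0,1]^p$. Measurements are taken at distinct field locations $X^f=(x_1,\dots,x_n)$. There is no code discrepancy, so that
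\begin{equation}\label{model}
z=y_\theta(X^f)+\lambda\epsilon,\qquad \epsilon\sim\mathcal N(0,I_n),\qquad \theta\sim\pi ,
\end{equation}
with $\epsilon$ independent of $\theta$. The prior $\pi$ is any probability measure on $\T$. We write
\[
r(\theta)=z-y_\theta(X^f),\qquad SS(\theta)=\|r(\theta)\|^2,\qquad a=\min_\T\sqrt{SS},\qquad \Gamma(\theta)=SS(\theta)-a^2,
\]
and denote by $\Theta^\star$ the set of minimizers of $SS$. The APD is
\[
Z(\lambda)^{-1}e^{-SS(\theta)/2\lambda^2}\,\pi(d\theta),\qquad Z(\lambda)=\int_\T e^{-SS/2\lambda^2}\,d\pi .
\]

\subsection{Calibration using a GPE}

The code is given a Gaussian process prior with covariance $\sigma^2C_\Psi$. Its mean is a combination of $C^\infty$ regression functions with coefficients $\beta$. Two assumptions are made throughout.
\begin{enumerate}
\item[A1] $C_\Psi$ is the radial Mat\'ern correlation of smoothness $\nu$ on $\rr^{d+p}$, with coordinates rescaled by the ranges $\Psi$. The quantities $\beta$, $\sigma^2$, $\Psi$ may be re-estimated from the runs at each iteration by any rule, provided that $\beta$, $\log\sigma^2$ and the logarithms of the ranges stay in a fixed bounded set.
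\item[A2] The code is the restriction of a function of the Sobolev space $\KK=H^{\nu+(d+p)/2}(\rr^{d+p})$, which is the reproducing kernel Hilbert space of this covariance.
\end{enumerate}
Let $Y_k$ be the process conditioned on the runs of the design $D_k$ available at iteration $k$, and let
\[
W_k(\theta)=z-\big(Y_k(x_i,\theta)\big)_{i\le n},\qquad SS_k(\theta)=\|W_k(\theta)\|^2 .
\]
The vector $W_k(\theta)$ is Gaussian. We write $V_k(\theta)$ for its covariance and $r(\theta)+e_k(\theta)$ for its mean, so that $e_k$ is the prediction error of the GPE. The surrogate likelihood is the Gaussian likelihood of $z$ with the GPE mean and covariance $V_k(\theta)+\lambda^2I_n$. Equivalently, the SPD is proportional to
\[
\ee\big[e^{-SS_k(\theta)/2\lambda^2}\big]\,\pi(d\theta).
\]
We denote by $\KL_M$ the divergence $\KL(\mathrm{APD}\,\|\,\mathrm{SPD})$ after $M$ runs.

\subsection{The EI algorithms}

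Start from any finite design $D_0\subset\X\times\T$ and any $\theta_1\in\T$, and fix $\gamma\in(0,1]$.

\medskip\hrule\smallskip
\noindent\textbf{For $k=1,2,\dots$}

\smallskip\noindent\textbf{Step 1} Obtain $D_k$ by adding to $D_{k-1}$:
\begin{itemize}
\item in Algorithm 1, the $n$ runs $(x_i,\theta_k)$;
\item in Algorithm 2, a single run $(x_i,\theta_k)$ such that $V_{k-1}(\theta_k)_{ii}\ge\gamma\max_jV_{k-1}(\theta_k)_{jj}$.
\end{itemize}
\textbf{Step 2} Update the GPE and set $m_k=\min_{j\le k}\ee[SS_k(\theta_j)]$.

\smallskip\noindent\textbf{Step 3} Let $\theta_{k+1}$ maximize $EI_k(\theta)=\ee[(m_k-SS_k(\theta))_+]$ over $\T$.
\smallskip\hrule\medskip

Ties are broken by a fixed rule. After $K$ iterations, the number of runs is $M=|D_0|+nK$ or $M=|D_0|+K$. In Algorithm 1, $m_k$ is the smallest observed sum of squares.

\begin{Rem}
These are the algorithms of \citet{DBKPP}, with EI maximized exactly and $m_k$ computed from the updated GPE. Their first criterion for choosing $x_i$ corresponds to $\gamma=1$. Their second is covered when its sensitivity weights are kept away from zero. If $\sigma^2$ is estimated by maximum likelihood, A1 requires a floor on the estimate. Without such a safeguard, even scalar EI can fail to converge \citep{Bull}.
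\end{Rem}

\section{Optimality of the adaptive designs}\label{s3}

All statements about EI apply to both algorithms. The main result needs only that the parameter be identifiable from noise-free measurements.
\begin{enumerate}
\item[A3] There is $\kappa_0>0$ such that $\|y_\theta(X^f)-y_{\theta'}(X^f)\|\ge\kappa_0\|\theta-\theta'\|$ for all $\theta,\theta'\in\T$.
\end{enumerate}

\begin{Thm}\label{main}
Assume A1--A3, $\nu>2$ and $n>p$.
\begin{enumerate}[(i)]
\item For every $\delta>0$ there is a constant $C$ with the following property. For every prior $\pi$ and every $\lambda\in(0,1]$, with probability at least $1-\delta$ under \eqref{model},
\[
\KL_M\le C\,M^{-2\nu/p}\qquad\text{for all }M\ge C\,\big(\log(e/\lambda)\big)^{p/(2\nu)} .
\]
\item For almost every $z\in\rr^n$, for every $\lambda>0$ and every prior with a bounded density,
\begin{equation}\label{fixed}
\KL_M=O\big(M^{-2\nu/p-1}+M^{-4\nu/p}\big).
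\end{equation}
The second term disappears if $V_k$ is omitted from the surrogate likelihood.
\end{enumerate}
\end{Thm}

For instance, the test code $(6x-2)^2\sin(\tau x-4)$ of \citet{DBKPP} satisfies A3, because its derivative in $\tau\in[5,15]$ does not vanish at the field location $x=0.1$. With $\nu=5/2$, the two rates are $M^{-5}$ and $M^{-6}$.

\paragraph*{Where the runs go} Theorem \ref{main} rests on a deterministic description of the design, which allows several best fits and does not require the data to follow \eqref{model}.
\begin{enumerate}
\item[A4] $\Theta^\star$ has at most $J$ points, and $\Gamma(\theta)\ge\kappa\,\dist(\theta,\Theta^\star)^2$ on $\T$ for some $\kappa>0$.
\end{enumerate}
Let $S_{i,k}=\{\tau:(x_i,\tau)\in D_k\}$, and let $R$ bound $\|y\|_\KK$ and $\|z\|$. From now on, $c$ and $C$ denote positive constants which may change from line to line. They depend only on $p$, $\X$, $X^f$, $D_0$, $\gamma$, the choices in A1, $R$, $\kappa$ and $J$. Unless stated otherwise, they do \emph{not} depend on $a$, $\lambda$ or $\pi$.

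\begin{Thm}\label{design}
Assume A1, A2, A4, $\nu>2$ and $a>0$. Suppose that $K$ iterations have used $M\ge C(\log(e+1/a))^{p/(2\nu)}$ runs.
\begin{enumerate}[(i)]
\item For every $i$, $\sup_{\theta\in\T}\dist(\theta,S_{i,K})\le CM^{-1/p}$. Hence \eqref{fixed} holds for every $\lambda$ and every prior with a bounded density.
\item If $J=1$, then for all $\theta\in\T$,
\begin{equation}\label{relative}
\|e_K(\theta)\|^2+\operatorname{tr}V_K(\theta)\le C\,M^{-2\nu/p}\,SS(\theta).
\end{equation}
Hence, simultaneously for all priors and all $\lambda>0$,
\begin{equation}\label{allpriors}
\KL_M\le C\,\frac{M^{-2\nu/p}\,Z(\sqrt2\lambda)+\exp(-cM^{2\nu/p})}{Z(\lambda)} .
\end{equation}
\item As $K\to\infty$, every weak limit point of $M^{-1}\sum_{\tau\in S_{i,K}}\delta_\tau$ has a Lebesgue density lying between two positive multiples of $\Gamma^{-p/\nu}$. These multiples may depend on $a$.
\end{enumerate}
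\end{Thm}

By (iii), the design has no atom at the best fit in the limit, and every region of $\T$ receives a fixed share of the budget. The threshold $\nu=2$ has a simple interpretation. At distance $\rho$ from a best fit, the gap $\Gamma$ is at least of order $\rho^2$, while a bounded number of runs brings the error of the GPE down to order $\rho^\nu$. If $\nu>2$, the neighborhood of the best fit is therefore settled quickly, and EI returns to exploration.

\paragraph*{Comparison with other designs} A \emph{procedure} chooses $M$ runs anywhere in $\X\times\T$, each as a measurable function of $z$ and of the previous outputs. It then returns any distribution on $\T$ which depends on the code only through these outputs. It may use $\pi$ and $\lambda$. In the next theorem, $\KL$ is the divergence from the APD to the returned distribution.

\begin{Thm}\label{lower}
Fix $y^0\in\KK$ and $\varrho>0$. In each case below there is $c>0$ such that, for every $M$ and every procedure, the conclusion holds for some code with $\|y-y^0\|_\KK\le\varrho$.
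\begin{enumerate}[(i)]
\item Let $\lambda=1$, and suppose that the runs are chosen without using the prior. Then, for some prior, $\KL\ge cM^{-2\nu/p}$ with probability at least $c$.
\item Let $\pi$ be uniform. Fix $\lambda$, and fix $z$ such that $a>0$ for $y^0$. Then $\KL\ge cM^{-2\nu/p-1}$.
\item Let $\pi$ be uniform, $\nu>1$, $n\ge p$ and $y^0_\tau(X^f)=(\tau_1,\dots,\tau_p,0,\dots,0)$. If the design is fixed in advance and $\lambda\le cM^{-\nu/p-1/2}$, then $\KL\ge1/8$ with probability at least $c$.
\end{enumerate}
\end{Thm}

When $\nu>1$, A3 is stable under small perturbations in $\KK$. The rate of Theorem \ref{main}(i) is thus optimal among designs which can be reused with any prior. For a single uniform prior, \eqref{fixed} is optimal among all procedures if $p\le2\nu$, and for every $p$ if $V_k$ is omitted. Finally, a one-shot design needs at least of order $\lambda^{-2p/(2\nu+p)}$ runs to reach a fixed small error, whereas EI needs only $O((\log(e/\lambda))^{p/(2\nu)})$.

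\section{When the adaptive designs fail}\label{s4}

Theorem \ref{design} assumes isolated best fits, $\nu>2$ and $a>0$. None of these conditions can be dropped. For $v>0$, let $N_M(v)$ be the number of runs, among the first $M$, at which $\Gamma\ge v$.

\begin{Thm}\label{fail}
Assume A1 and A2. For every $v>0$ we have $N_M(v)=O(n_M)$ in the following cases.
\begin{enumerate}[(a)]
\item $a>0$ and $\Theta^\star$ contains a connected set with more than one point. Here $n_M=(\log M)^{p/(2\nu)}$.
\item $a>0$, $\nu\le2$, and $\Gamma(\theta)=O(\|\theta-\theta^\star\|^2)$ at some $\theta^\star\in\Theta^\star$. Here $n_M=(\log M)^{p/(2\nu)}$ if $\nu<2$, and $n_M=M^{p/(p+4)}$ if $\nu=2$.
\item $a=0$, $\nu>1$ and A4 holds, the algorithm being stopped if $EI_k\equiv0$. Here $n_M=1$.
\end{enumerate}
Suppose moreover that $SS$ is not constant, fix $\lambda$ and let $\pi$ be uniform. In each case there are codes arbitrarily close to $y$ in $\KK$, with the same best fits and equal to $y$ near them, such that
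\[
\KL_M\ge n_M^{-2\nu/p-1}/\log M\qquad\text{for infinitely many }M .
\]
\end{Thm}

The last bound is $(\log M)^{-2-p/(2\nu)}$ in case (a), and in case (b) with $\nu<2$. It is $1/(M\log M)$ in case (b) with $\nu=2$. By contrast, a regular grid on $X^f\times\T$ achieves \eqref{fixed} for all these codes.

\begin{Rem}
These cases are common. Case (a) occurs when a parameter is inactive or when only a combination of parameters matters. The growth condition in (b) holds for any twice continuously differentiable code with an interior best fit. Passing from the Mat\'ern $5/2$ kernel to the Mat\'ern $3/2$ kernel then reduces exploration from a fixed share of the budget to a power of its logarithm. Case (c) arises naturally when $n=p$.
\end{Rem}

\section{Conclusion}\label{s5}

The heuristic of \citet{DBKPP} is correct for identifiable codes, more measurements than parameters, and Mat\'ern kernels with $\nu>2$. A search for the best fit then yields a design which is rate-optimal for the whole posterior, can be reused with any prior, and has a cost which grows only polylogarithmically as the noise decreases. When parameters are confounded or the kernel is rougher, the same search can be far worse than a grid. Inactive parameters should therefore be screened out before EI is used.

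Our constants depend on the field locations, so the results do not quantify the advantage of Algorithm 2 for large $n$. We have not treated approximate maximization of EI, unconstrained estimation of $\sigma^2$, or codes outside $\KK$.

\section*{Preliminary lemmas}

Let $\HH=H^{\nu+p/2}(\rr^p)$. For a finite set $S\subset\T$, define the power function
\[
P_S(\theta)=\max\{g(\theta):\ \|g\|_\HH\le1,\ g=0\text{ on }S\}.
\]
Put $s_{i,k}=P_{S_{i,k}}$ and $s_k=\max_is_{i,k}$. These functions are nonincreasing in $k$. By Sobolev embedding they are bounded by $C$, and they are $C$-Lipschitz if $\nu>1$. A smooth bump of radius $h\le1$ and height one has norm at most $Ch^{-\nu}$, so
\begin{equation}\label{plow}
P_S(\theta)\ge c\min\{1,\dist(\theta,S)\}^\nu .
\end{equation}
We also write $E_k=\max_\T EI_k$ and $\Delta=\sqrt{SS}-a$.

Cubes are open, parallel to the axes and contained in $\T$. Cut a cube into $\ell^p$ equal \emph{cells}. We fix $\ell$ so large that the oscillation on a cell of any polynomial of degree at most $\lfloor\nu\rfloor$ is at most half of its supremum norm on the cube. A set \emph{fills} the cube if it meets every cell.

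\begin{Lem}\label{poly}
Let $Q$ be a cube of side $\rho$. There is a linear map $\Pi_Q$ from $\HH$ to the polynomials of degree at most $\lfloor\nu\rfloor$ such that $|g-\Pi_Qg|\le C\rho^\nu\|g\|_\HH$ on $\overline Q$. If $S$ fills $Q$, then $P_S\le C\rho^\nu$ on $\overline Q$, and for $\nu>1$ the function $P_S$ is $C\rho^{\nu-1}$-Lipschitz there.
\end{Lem}

\begin{proof}
Let $\|g\|_\HH\le1$, and write $g=g_0+g_1$, where $g_0$ carries the frequencies of norm at most $1/\rho$. The Cauchy--Schwarz inequality in the Fourier integral gives $\|\nabla^jg_1\|_\infty\le C\rho^{\nu-j}$ for $j<\nu$, and $\|\nabla^jg_0\|_\infty\le C\rho^{\nu-j}$ for $j=\lfloor\nu\rfloor+1$. Let $\Pi_Qg$ be the Taylor polynomial of $g_0$ at the center of $Q$. On $\overline Q$ we get $|g-\Pi_Qg|\le C\rho^\nu$ and, if $\nu>1$, $\|\nabla(g-\Pi_Qg)\|\le C\rho^{\nu-1}$.

If $g$ vanishes somewhere in each cell, then $\sup_Q|\Pi_Qg|\le C\rho^\nu+\frac12\sup_Q|\Pi_Qg|$. Hence $|\Pi_Qg|\le C\rho^\nu$ and, by Markov's inequality for polynomials, $\|\nabla\Pi_Qg\|\le C\rho^{\nu-1}$. The claims follow by taking the maximum over $g$.
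\end{proof}

\begin{Lem}\label{emu}
The $i$th coordinate of $e_k$ is the restriction of a function of $\HH$ which has norm at most $C$ and vanishes on $S_{i,k}$. Moreover, in distribution,
\begin{equation}\label{xi}
W_k(\theta)=r(\theta)+\diag\big(s_{i,k}(\theta)\big)\,\xi ,
\end{equation}
where $\xi$ is Gaussian with $\|\ee\xi\|\le C$ and $cI_n\le\operatorname{Cov}\xi\le CI_n$.
\end{Lem}

\begin{proof}
By A1, the norms associated with the kernels $\sigma^2C_\Psi$ are uniformly equivalent to that of $\KK$. In such a norm, the prediction error is the orthogonal projection of the code minus the prior mean (cut off outside $\X\times\T$) onto the functions which vanish on $D_k$. Also, $w^TV_k(\theta)w$ is the maximum of $(\sum_iw_iF(x_i,\theta))^2$ over the functions $F$ of norm one which vanish on $D_k$.

By the Sobolev trace theorem, $F\mapsto F(x_i,\cdot)$ is bounded from $\KK$ to $\HH$ and has a bounded right inverse. This proves the first claim. After multiplication by a smooth cutoff in $x$, the right inverse vanishes at every other control value occurring in $X^f$ or $D_0$. The $n$ traces can thus be chosen independently, and $w^TV_k(\theta)w$ lies between two constant multiples of $\sum_iw_i^2s_{i,k}(\theta)^2$. Since $|e_k(\theta)_i|\le Cs_{i,k}(\theta)$, we obtain \eqref{xi}. When $s_{i,k}(\theta)=0$, take for $\xi_i$ an independent standard normal variable.
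\end{proof}

In particular, both algorithms add $\theta_{k+1}$ to a set $S_{i,k}$ for which
\begin{equation}\label{choice}
s_{i,k}(\theta_{k+1})\ge c\,s_k(\theta_{k+1}).
\end{equation}

\begin{Lem}\label{det}
There is a constant $A_0\ge2$ with the following property. Let $\tau_1,\dots,\tau_N$ lie in the closure of a cube $Q$ of side $\rho$, and let $0<\omega\le1$ and $A\ge A_0$. Suppose that for each $j$ there is $g_j\in\HH$ with
\[
\|g_j\|_\HH^2+\omega^{-2}\sum_{l<j}g_j(\tau_l)^2\le1,\qquad g_j(\tau_j)\ge A\omega .
\]
Then $N\le\rho^p\omega^{-p/\nu}+C\log(1/\omega)/\log A$. Consequently, for $0<u\le1\le B$,
\begin{equation}\label{count}
\#\{k:\ \theta_{k+1}\in\overline Q,\ s_k(\theta_{k+1})\ge u\}\le C\rho^p(B/u)^{p/\nu}+C\,\frac{\log(2B/u)}{\log(2B)} .
\end{equation}
\end{Lem}

\begin{proof}
We may assume $N>\rho^p\omega^{-p/\nu}$. Let $\phi_j\in\HH$ represent evaluation at $\tau_j$, and let $\Sigma$ be the Gram matrix of the $\phi_j$. Then $\Sigma+\omega^2I$ is the Gram matrix of the vectors $(\phi_j,\omega\mathbf 1_j)$ of $\HH\oplus\rr^N$, where $(\mathbf 1_j)$ is the canonical basis. The vector $(g_j,-\omega^{-1}\sum_{l<j}g_j(\tau_l)\mathbf 1_l)$ has norm at most one. It is orthogonal to the first $j-1$ of them, and its inner product with the $j$th is at least $A\omega$. Hence $\det(I+\Sigma/\omega^2)\ge A^{2N}$.

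Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$, all at most $CN$. Let $D$ be the dimension of the polynomial space in Lemma \ref{poly}. Applying that lemma on $b^p$ equal subcubes approximates the map $g\mapsto(g(\tau_j))_j$ by a map of rank at most $Db^p$, with squared Hilbert--Schmidt error at most $CN(\rho/b)^{2\nu}$. This bounds $\sum_{l>Db^p}\mu_l$. For $l\ge2D$, the choice $b=\lfloor(l/2D)^{1/p}\rfloor$ gives
\[
\mu_l\le C(N/l)\rho^{2\nu}l^{-2\nu/p}\le C\omega^2(N/l)^{1+2\nu/p}.
\]
Since $N^N/N!\le e^N$, we get $2N\log A\le\log\det(I+\Sigma/\omega^2)\le CN+C\log(1/\omega)$. The first claim follows if $A_0$ is large.

For \eqref{count}, group the iterations according to the index $i$ in \eqref{choice}. Within a group, the maximizer which defines $s_{i,k}(\theta_{k+1})$ vanishes at all earlier points. Apply the first claim with $A=A_0B$ and $\omega=cu/A$.
\end{proof}

\begin{Lem}\label{ei}
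Let $k\ge1$, $\theta\in\T$ and $L\ge1$.
\begin{enumerate}[(a)]
\item $|EI_k(\theta)-(m_k-SS(\theta))_+|\le Cs_k(\theta)$, and $m_k\le SS(\theta_{j+1})+Cs_j(\theta_{j+1})$ for $j<k$.
\item If $EI_k(\theta)\ge e^{-L}$ or $\pp[SS_k(\theta)\le m_k]\ge e^{-L}$, then $SS(\theta)\le m_k+C\sqrt L\,s_k(\theta)$.
\item A point $\theta^\circ$ attaining the minimum $m_k$ satisfies $|SS(\theta^\circ)-m_k|+s_k(\theta^\circ)^2\le CE_k$. In particular, $m_k\ge a^2-CE_k$.
\item If $\nu>1$ and A4 holds, then $m_k\le a^2+CE_k$.
\item If $a>0$, $L\ge C\log(e+1/a)$ and $E_k\le e^{-L}$, then
\[
\min_is_{i,k}(\theta)\le CL^{-1/2}\big(\Delta(\theta)+\varepsilon_L\big),\qquad\text{where }\varepsilon_L=e^{-L/(2n+4)} .
\]
\end{enumerate}
\end{Lem}

\begin{proof}
The quantities $r$, $s_k$ and $m_k$ are bounded by $C$. By \eqref{xi}, $\ee|SS_k-SS|\le Cs_k$, which gives (a). Also $SS_k\ge SS-Cs_k\|\xi\|$ and $EI_k\le m_k\,\pp[SS_k\le m_k]$. The Gaussian tail bound then gives (b).

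(c) The variable $SS_k(\theta^\circ)-m_k$ is centered, so its $L^1$ norm equals $2EI_k(\theta^\circ)\le2E_k$. It is a quadratic polynomial in $\xi$, and $\xi$ has density at least $c$ on the unit ball. By equivalence of norms, all its coefficients are at most $CE_k$ in absolute value. They include $SS(\theta^\circ)-m_k$ and each $s_{i,k}(\theta^\circ)^2$.

(d) We may assume that $v=m_k-a^2$ exceeds $E_k$. By (c) and A4, some $\theta^\star\in\Theta^\star$ lies within $C\sqrt v$ of $\theta^\circ$. By (c) and the Lipschitz property, $s_k(\theta^\star)\le C\sqrt v$. Use \eqref{xi} at $\theta^\star$. With probability at least $c$, each $\xi_i$ is smaller in absolute value than a suitable constant and satisfies $\xi_ir_i(\theta^\star)\le0$. On this event $W_k(\theta^\star)_i^2\le r_i(\theta^\star)^2+v/(2n)$ for all $i$. Thus $EI_k(\theta^\star)\ge cv$.

(e) We may assume that $u=\min_is_{i,k}(\theta)>0$. The condition on $L$ ensures $\varepsilon_L\le a/2$. Consider the ball of radius $\varepsilon_L$ centered at $(a-2\varepsilon_L)r(\theta)/\|r(\theta)\|$. By (c), its points $w$ satisfy
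\[
m_k-\|w\|^2\ge a^2-Ce^{-L}-(a-\varepsilon_L)^2\ge\varepsilon_L^2 .
\]
They lie within $\Delta(\theta)+3\varepsilon_L$ of $r(\theta)$. Bounding the density of $W_k(\theta)$ from below by means of \eqref{xi}, we find
\[
e^{-L}\ge EI_k(\theta)\ge c\,\varepsilon_L^{n+2}\exp\big(-C(\Delta(\theta)+3\varepsilon_L)^2/u^2\big).
\]
Since $\varepsilon_L^{n+2}=e^{-L/2}$, the claim follows.
\end{proof}

Part (e) controls only the best known residual, because one residual can suffice to discard a parameter value. The next lemma shows that Algorithm 2 nevertheless neglects no field location.

\begin{Lem}\label{hole}
Under the hypotheses of Lemma \ref{ei}(e), every cube $Q$ of side $h$ which is disjoint from one of the sets $S_{i,k}$ satisfies
\[
h^\nu\le CL^{-1/2}\big(\sup_Q\Delta+\varepsilon_L\big).
\]
\end{Lem}

\begin{proof}
By \eqref{plow} and Lemma \ref{ei}(e), it suffices to find a subcube of side $ch$ which is disjoint from all the sets $S_{j,k}$. The middle half of $Q$ contains a cube $Q_0$ of side $ch$ which avoids the parameter values of $D_0$. For Algorithm 1, this cube will do.

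Consider Algorithm 2, up to iteration $k$. By \eqref{plow}, the power function of the $i$th set stays above $ch^\nu$ on $Q_0$. By \eqref{choice}, a point of $Q_0$ can be added to the $j$th set only if the power function of that set is at least $c'h^\nu$ there. Shrink $Q_0$ by a suitable constant factor. By Lemma \ref{poly}, once the $j$th set fills a subcube $Q'$ of $Q_0$, it receives no further point in $Q'$.

Therefore some cell of $Q'$ contains at most one point of $S_{j,k}$: either a cell which is still empty, or the last one to have been occupied. So every subcube $Q'$ of $Q_0$ contains a cube, smaller by the factor $2\ell$, which avoids $S_{j,k}$. Apply this successively for $j=1,\dots,n$.
\end{proof}

The last lemma shows that EI becomes extremely small after few iterations. Its constants do not depend on $a$, which is what permits the small-noise limit.

\begin{Lem}\label{few}
Assume $\nu>2$ and A4. For $L\ge2$ and $v\ge e^{-L}$,
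\[
\#\{k:\ E_k\ge e^{-L},\ \Gamma(\theta_{k+1})\le v\}\le Cv^cL^{p/(2\nu)}+C\log L .
\]
In particular, at most $CL^{p/(2\nu)}$ iterations have $E_k\ge e^{-L}$.
\end{Lem}

\begin{proof}
We consider only iterations with $E_k\ge e^{-L}$. Let $G_k=(\Gamma(\theta_{k+1})+e^{-L})/C_0$, where the constant $C_0$ makes $G_k\le1/2$. Fix $q>1$ with $q^4<\nu/2$. Sort the iterations into the bands
\[
u^q<G_k\le u,\qquad u=2^{-q^b},\qquad 0\le b\le C\log L .
\]
By A4, the points $\theta_{k+1}$ of a band lie in the closures of $J$ cubes of side at most $C\sqrt u$. Let $\eta\in(0,1)$ be a small constant. Call $k$ \emph{exploratory} if $s_k(\theta_{k+1})\ge\eta L^{-1/2}G_k^{q^2}$, and \emph{greedy} otherwise.

\emph{Exploratory iterations.} Within a band, they satisfy $s_k(\theta_{k+1})\ge\eta L^{-1/2}u^{q^3}$. By \eqref{count} with $B=u^{q^3-q^4}$, their number is at most
\begin{equation}\label{band}
Cu^{p/2-q^4p/\nu}L^{p/(2\nu)}+C(1+q^{-b}\log L).
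\end{equation}
The exponent of $u$ is positive.

\emph{Greedy iterations.} The constants in this paragraph do not depend on $\eta$, which is chosen small in terms of them. If $k$ is greedy, Lemma \ref{ei}(b,d) gives $G_k\le CE_k+C\eta G_k$, so $E_k\ge cG_k$. Lemma \ref{ei}(a) then gives
\begin{equation}\label{gain}
m_k-SS(\theta_{k+1})\ge E_k-C\eta G_k\ge cG_k .
\end{equation}
Let $j<k$ be greedy as well. Since $m_k\le SS(\theta_{j+1})+C\eta G_j$, we get $C_0(G_j-G_k)\ge cG_k-C\eta G_j$, and hence
\begin{equation}\label{geom}
G_k\le(1-c)G_j .
\end{equation}
By Lemma \ref{ei}(a), and \eqref{gain} at iteration $j$,
\[
m_j-SS(\theta_{k+1})-Cs_j(\theta_{k+1})\le E_j\le m_j-SS(\theta_{j+1})+C\eta G_j .
\]
Together with \eqref{geom}, this yields
\begin{equation}\label{surprise}
s_j(\theta_{k+1})\ge cG_j .
\end{equation}
In words, a greedy point was still uncertain at the previous greedy iteration.

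Let $k_1<\dots<k_N$ be the greedy iterations of one band, and let $\tau_l=\theta_{k_l+1}$. By \eqref{geom}, $N\le C\log(1/u)$. By \eqref{surprise}, for each $l\ge2$ there is $g_l$ of norm at most one which vanishes on some $S_{i,k_{l-1}}$ and satisfies $g_l(\tau_l)\ge cu^q$. For $l'<l$,
\[
|g_l(\tau_{l'})|\le s_{k_{l-1}}(\tau_{l'})\le s_{k_{l'}}(\tau_{l'})\le u^{q^2}.
\]
Put $\omega=u^{q^2}$ and $A=cu^{q-q^2}/\sqrt N$. If $u$ is below a suitable constant, then $A\ge\max(A_0,u^{-c})$. Lemma \ref{det}, applied to the functions $g_l/\sqrt N$ in each of the $J$ cubes, then gives $N\le C$. For larger $u$, the bound $N\le C\log(1/u)$ gives the same conclusion.

It remains to sum \eqref{band}, and this constant, over the bands with $u^q<2v/C_0$.
\end{proof}

\section*{Proof of Theorem \ref{design}}

Let $L=cK^{2\nu/p}$ with $c$ small, so that $t=L^{-1/2}$ is comparable to $M^{-\nu/p}$. By Lemma \ref{few}, some $k\le K$ has $E_k\le e^{-L}$. The hypothesis on $M$ gives $L\ge C\log(e+1/a)$, with $C$ as large as we need, so Lemma \ref{hole} applies at iteration $k$. Upper bounds on empty cubes and on $s_k$ persist until iteration $K$.

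\paragraph*{Part (i)} By Lemma \ref{hole}, a cube disjoint from $S_{i,K}$ has side at most $h=CM^{-1/p}$. This proves the first claim, and Lemma \ref{poly} gives $s_K\le Ch^\nu$. We also use the following sampling inequality \citep[Theorem 4.1]{ALT}: for real $\alpha>p/2$ and small $h$, a function $g\in H^\alpha(\T)$ which vanishes on a set of fill distance at most $h$ satisfies $\|g\|_{L^2(\T)}\le Ch^\alpha\|g\|_{H^\alpha(\T)}$. With Lemma \ref{emu}, it gives $\int_\T\|e_K\|^2\le Ch^{2\nu+p}$.

Let $P$ be the APD, and let $\psi=\log\ee[e^{-(SS_K-SS)/2\lambda^2}]$. Then
\begin{equation}\label{kl}
\KL_M=\log\int e^\psi\,dP-\int\psi\,dP\le\int(e^\psi-1-\psi)\,dP .
\end{equation}
Jensen's inequality and the bound $SS_K-SS\ge2r^T(W_K-r)$ give
\begin{equation}\label{psi}
-\frac{2r^Te_K+\|e_K\|^2+\operatorname{tr}V_K}{2\lambda^2}\le\psi\le-\frac{r^Te_K}{\lambda^2}+\frac{r^TV_Kr}{2\lambda^4} .
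\end{equation}
For fixed $\lambda$, we thus have $\psi=O(\|e_K\|+s_K^2)$. If $\pi$ has a bounded density, so does $P$, and \eqref{kl} is $O(h^{2\nu+p}+h^{4\nu})$. This is \eqref{fixed}. If $V_K$ is omitted, then $\psi=O(\|e_K\|)$ and only the first term remains.

\paragraph*{Part (ii)} Let $\Theta^\star=\{\theta^\star\}$ and $\rho_0=t^{1/(\nu-1)}$. As $L$ is large, $\varepsilon_L\le\min(\rho_0,a)$. Fix $\theta$, and put
\[
w=\max(\|\theta-\theta^\star\|,\rho_0),\qquad\rho=C_1(tw)^{1/\nu},
\]
where $C_1\ge2$ is a large constant. Then $C_1\rho_0\le\rho\le C_1w$, and $\rho\le1$ for large $L$.

Let $Q$ be any cube of side $\rho$ with $\theta\in\overline Q$. Since $r$ is Lipschitz, $\Delta\le C(w+\rho)$ on $Q$. If a cell of $Q$ were disjoint from $S_{i,k}$, Lemma \ref{hole} would give $C_1^\nu\le C(1+C_1)$, which is false for large $C_1$. So every $S_{i,k}$ fills $Q$. If $\|\theta-\theta^\star\|\ge\rho_0$, Lemma \ref{poly} gives $s_k(\theta)\le Ct\|\theta-\theta^\star\|$.

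Otherwise, we use the point $\theta^\circ$. By Lemma \ref{ei}(c,d) and A4, both $s_k(\theta^\circ)$ and $\|\theta^\circ-\theta^\star\|$ are at most $Ce^{-L/2}\le\rho_0$. We can therefore choose $Q$ so that $\overline Q$ also contains $\theta^\circ$. On $\overline Q$, the function $s_k$ is Lipschitz with constant $C\rho^{\nu-1}\le Ct$. In both cases,
\[
s_K(\theta)\le s_k(\theta)\le Ct\|\theta-\theta^\star\|+Ce^{-L/2}\le Ct\sqrt{SS(\theta)},
\]
where we used A4 and $e^{-L/2}\le t\varepsilon_L\le ta$. By Lemma \ref{emu}, this proves \eqref{relative}.

Now let $U=SS/2\lambda^2$. By \eqref{relative} and \eqref{psi}, $-CtU\le\psi\le CtU+Ct^2U^2$. Recall that $t$ is small. Where $U\le c/t^2$, we have $|\psi|\le U/4$, and so
\[
e^\psi-1-\psi\le\psi^2e^{|\psi|}\le Ct^2(U+U^2)^2e^{U/4}\le Ct^2e^{U/2}.
\]
Where $U>c/t^2$, we have $-\psi\le e^{U/4}\le Ct^2e^{U/2}$. Also, by \eqref{xi}, $SS_K\ge\frac34SS$ unless $\|\xi\|\ge c/t$, so that $e^\psi\le e^{U/4}+Ce^{U-c/t^2}$. Hence, on all of $\T$,
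\[
e^\psi-1-\psi\le Ct^2e^{U/2}+Ce^{-c/t^2}e^U .
\]
Since $\int e^{U/2}dP=Z(\sqrt2\lambda)/Z(\lambda)$ and $\int e^UdP=1/Z(\lambda)$, \eqref{kl} gives \eqref{allpriors}.

\paragraph*{Part (iii)} Constants may now depend on $a$. Fix a cube $Q$ such that $v\le\Gamma\le2v$ on $\overline Q$ for some $v>0$, and let $M$ be large. Since $\Delta\le\Gamma/a$, Lemma \ref{hole} shows that every subcube of side $Cv^{1/\nu}M^{-1/p}$ meets $S_{i,K}$. Thus $Q$ contains at least $cM|Q|v^{-p/\nu}$ points of $S_{i,K}$, where $|Q|$ is its volume.

Conversely, for every $j\le K$, the set $S_{1,j}$ misses some cube of side $cM^{-1/p}$. Lemma \ref{hole} then forces $E_j\ge e^{-L'}$, with $L'=CM^{2\nu/p}$. By Lemma \ref{few}, $E_j\to0$, so $m_j\to a^2$ by Lemma \ref{ei}(c,d). By Lemma \ref{ei}(b), all but a bounded number of the iterations $j\le K$ with $\theta_{j+1}\in\overline Q$ have $s_j(\theta_{j+1})\ge cvM^{-\nu/p}$. By \eqref{count} with $B=1$, there are at most $CM|Q|v^{-p/\nu}+O(\log M)$ of them.

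Finally, Lemma \ref{few} with $L'$ shows that at most $Cv^cM+O(\log M)$ runs have $\Gamma\le v$. A limit point therefore gives no mass to $\Theta^\star$, and the two bounds on cubes give the claim. \qed

\section*{Proof of Theorem \ref{main}}

Constants may here depend on $\delta$ and $\kappa_0$. Condition on the true value $\theta_0$. Let $\mathcal B$ be the ball of radius $A\lambda$ centered at $y_{\theta_0}(X^f)$, where $\pp[\|\epsilon\|>A]\le\delta/5$. On $\mathcal B$ we have $\|z\|\le C$. The conditional density of $z$ is at most $\lambda^{-n}$. Let $\mathcal M=\{y_\theta(X^f):\theta\in\T\}$ and $\eta\in(0,1)$.

\emph{The fit is not exact.} If $z\in\mathcal B$ and $a<\eta\lambda$, then by A3 the best fit lies within $C\lambda$ of $\theta_0$. Since the code is Lipschitz, these values of $z$ are covered by $C\eta^{-p}$ balls of radius $C\eta\lambda$. They have probability at most $C\eta^{n-p}$.

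\emph{The best fit is nondegenerate.} We give a quantitative form of the classical fact that the cut locus of a closed set is a null set. Let $F_\eta$ be the closed set of points $z=(1-\eta)z'+\eta w$, where $z'\in\rr^n$ and $w$ is a point of $\mathcal M$ nearest to $z'$. For such a $z$ and any $w'\in\mathcal M$,
\[
\|z-w'\|^2-\|z-w\|^2=(1-\eta)\big(\|z'-w'\|^2-\|z'-w\|^2\big)+\eta\|w-w'\|^2\ge\eta\|w-w'\|^2 .
\]
So A4 holds on $F_\eta$, with $J=1$ and $\kappa=\eta\kappa_0^2$.

Select a nearest point $w(z')$ for each $z'$. We have $(w(z')-w(z''))^T(z'-z'')\ge0$, so the map $z'\mapsto(1-\eta)z'+\eta w(z')$ multiplies distances by at least $1-\eta$. It sends the concentric ball of radius $A\lambda/(1+\eta)$ into $\mathcal B\cap F_\eta$. Hence $\mathcal B\cap F_\eta$ occupies at least the fraction $((1-\eta)/(1+\eta))^n$ of $\mathcal B$, and $\pp[z\in\mathcal B\setminus F_\eta]\le C\eta$.

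Choose $\eta$ so that each of these two exceptional events has probability at most $\delta/5$. This choice does not depend on $\theta_0$ or $\lambda$.

\emph{The normalizing constants.} The marginal density of $z$ is $(2\pi\lambda^2)^{-n/2}Z(\lambda)$. For every prior, it follows that
\[
\ee\big[Z(\sqrt2\lambda)/Z(\lambda)\big]=2^{n/2},\qquad\ee\big[\mathbf 1_{\|z\|\le C}/Z(\lambda)\big]\le C\lambda^{-n}.
\]
Apply Markov's inequality to both at level $\delta/5$. With probability at least $1-\delta$, Theorem \ref{design}(ii) now gives
\[
\KL_M\le CM^{-2\nu/p}+C\lambda^{-n}\exp(-cM^{2\nu/p})\qquad\text{for all }M\ge C(\log(e/\lambda))^{p/(2\nu)} .
\]
If the last constant is large enough, the first term dominates. This proves (i). Letting $\eta\to0$ and then $A\to\infty$ shows that $a>0$ and A4 hold for almost every $z$. So (ii) follows from Theorem \ref{design}(i). \qed

\section*{Proof of Theorem \ref{lower}}

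Constants may here depend on everything which is fixed in the statement. Take a smooth function with values in $[0,1]$, supported in the middle half of the unit cube and equal to one on its middle quarter. Let $\varphi_Q$ be its rescaling to a cube $Q$. Let $\chi$ be smooth and compactly supported on $\rr^d$, with $\chi(0)=1$. Given $N$ disjoint cubes $Q$ of side $h$, put
\[
\Phi(x,\tau)=\chi\big((x-x_i)/h\big)\sum_Q\varphi_Q(\tau).
\]
We always take $h$ so small that $\Phi$ vanishes at the other field locations. Computing the Sobolev norms of integer order and interpolating gives $\|\Phi\|_\KK\le C\sqrt Nh^{-\nu}$.

Suppose that no run made on $y^0$ has its parameter in one of the cubes. The procedure then returns the same distribution for $y^0$ and for $y^1=y^0+\alpha\Phi$. If their APDs are at total variation distance at least $\zeta$, Pinsker's inequality gives $\KL\ge\zeta^2/2$ for one of the two codes.

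\paragraph*{Part (ii)} Fix a cube $Q_0$ on whose closure some residual $r_i$ does not vanish. Suppose that at most $m\ge1$ runs have their parameter in $Q_0$. Cut $Q_0$ into between $2m$ and $Cm$ equal cubes, and use all the unvisited ones. With $\alpha=cm^{-\nu/p-1/2}$ we have $\|\alpha\Phi\|_\KK\le\varrho$.

The log-likelihood ratio of the two codes is $(2\alpha\Phi r_i-\alpha^2\Phi^2)/2\lambda^2$, with $\Phi$ evaluated at $x_i$. It is zero on a set of prior mass at least $c$. On another such set, it has constant sign and absolute value at least $c\alpha$. Whatever the normalizing constants, the log-ratio of the two APDs is therefore at least $c\alpha/2$ in absolute value on one of these sets. Both APDs have densities at least $c$ with respect to the prior. We may thus take
\begin{equation}\label{tv}
\zeta=c\,m^{-\nu/p-1/2}.
\end{equation}
The choice $m=M$ proves (ii).

\paragraph*{Part (i)} Take a unit ball $\mathcal B$ of data for which $r_1\ge1$ on $\T$. Cut $\T$ into between $2M$ and $CM$ equal cubes. By averaging, one cube $Q$ is left unvisited under $y^0$ for at least half of the $z\in\mathcal B$, in Lebesgue measure. Use this single cube, with $i=1$, $\alpha=cM^{-\nu/p}$ and the uniform prior on $Q$. The previous computation gives $\zeta=c\alpha$ for all these $z$. One of the two codes thus has $\KL\ge c\alpha^2$ on at least a quarter of $\mathcal B$. Under either code, the density of $z$ is at least $c$ on $\mathcal B$.

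\paragraph*{Part (iii)} Use the construction of part (ii), with $Q_0=(0,1)^p$, $m=M$ and $i=1$. Since $\alpha/h$ is small, both maps $\tau\mapsto y^0_\tau(X^f)$ and $\tau\mapsto y^1_\tau(X^f)$ are bi-Lipschitz with fixed constants. For $\tau$ in the middle quarter of an unvisited cube, $y^1_\tau(X^f)=y^0_{\tau'}(X^f)$, where $\tau'=\tau+(\alpha,0,\dots,0)$.

Let $\mathcal B$ be the set of data within $\lambda$ of one of these common values. It has volume at least $c\lambda^{n-p}$, and on it the density of $z$ is at least $c\lambda^{p-n}$ under either code. For $z\in\mathcal B$, the function $e^{-SS/2\lambda^2}$ associated with $y^1$ is at least $c$ within $\lambda$ of $\tau$, and at most $C\exp(-c\|\theta-\tau\|^2/\lambda^2)$ everywhere. Its APD therefore has mass at least $3/4$ within $C\lambda$ of $\tau$. The same holds for $y^0$ and $\tau'$. If $\lambda\le c\alpha$, these neighborhoods are disjoint and we may take $\zeta=1/2$. One of the two codes then has $\KL\ge1/8$ on at least half of $\mathcal B$. \qed

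\section*{Proof of Theorem \ref{fail}}

Constants may here depend on $y$, $z$ and $v$. We first show that $m_k\le a^2+v/2$ for all but finitely many $k$. If $m_k>a^2+v/2$, then \eqref{xi} at a best fit gives $E_k\ge w$, for some $w>0$ independent of $k$. For a small $\eta>0$, \eqref{count} shows that only finitely many iterations have $s_k(\theta_{k+1})\ge\eta w$. For any other $k$ with $E_k\ge w$, Lemma \ref{ei}(a) gives $m_l\le m_k-w/2$ for all $l>k$. Since $0\le m_l\le C$, this can happen only finitely often.

Suppose that $E_k\ge e^{-L}$ for all $k\le K$, with $L\ge2$. By Lemma \ref{ei}(b), all but a bounded number of the iterations with $\Gamma(\theta_{k+1})\ge v$ have $s_k(\theta_{k+1})\ge cL^{-1/2}$. So \eqref{count} gives
\begin{equation}\label{far}
N_M(v)\le CL^{p/(2\nu)} .
\end{equation}
In case (c), Lemma \ref{ei}(d) gives $E_k\ge cm_k$, and hence $\pp[SS_k(\theta_{k+1})\le m_k]\ge c$. The same argument then yields \eqref{far} with a constant $L$.

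In cases (a) and (b), suppose that $E_k\le e^{-L}$ for some $k\le K$ and some large $L$. We bound $L$. The set $S=\bigcup_iS_{i,k}$ has at most $M$ points. By \eqref{plow} and Lemma \ref{ei}(e),
\begin{equation}\label{dist}
\dist(\theta,S)^\nu\le CL^{-1/2}\big(\Gamma(\theta)+\varepsilon_L\big),\qquad\theta\in\T .
\end{equation}
\begin{itemize}
\item In case (a), some coordinate projection of $\Theta^\star$ contains an interval. Some $\theta\in\Theta^\star$ therefore has $\dist(\theta,S)\ge c/M$, and \eqref{dist} gives $L\le C\log M$.
\item In case (b) with $\nu<2$, some $\theta$ within $\rho$ of $\theta^\star$ has $\dist(\theta,S)\ge c\rho M^{-1/p}$. Take for $\rho$ a small multiple of $M^{-\nu/(p(2-\nu))}$. The term $\Gamma(\theta)\le C\rho^2$ is then absorbed by the left side of \eqref{dist}, and again $L\le C\log M$.
\item In case (b) with $\nu=2$, consider the shells $\{\theta\in\T:2^{-j-1}<\|\theta-\theta^\star\|\le2^{-j}\}$ for $1\le j\le cL$. Each contains a cube of side $c2^{-j}$, and by \eqref{dist} all its points lie within $CL^{-1/4}2^{-j}$ of $S$. Each shell thus contains at least $cL^{p/4}$ points of $S$, so $L\le CM^{4/(p+4)}$.
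\end{itemize}
With \eqref{far}, this proves the bounds on $N_M(v)$.

For the last claim, fix a cube $Q_0$ on whose closure neither $\Gamma$ nor some $r_i$ vanishes. Every code which is close enough to $y$, and equal to $y$ outside $\X\times Q_0$, falls under the same case of the theorem. Its design therefore has $O(n_M)$ runs with parameter in $Q_0$. Put $\zeta_M=(n_M^{-2\nu/p-1}/\log M)^{1/2}$.

We build such codes inductively, from $y^{(0)}=y$. Given $y^{(j)}$ and a tolerance $\varrho_j>0$, apply \eqref{tv} to its first $M_j$ runs, with $M_j>M_{j-1}$ large. This gives a code $y^{(j+1)}$ within $\varrho_j$ of $y^{(j)}$, possibly equal to it, which has the same first $M_j$ runs and outputs. Its APD is at total variation distance at least $2\zeta_{M_j}$ from the corresponding SPD. Choose the later tolerances summable, and so small that together they move the APD by at most $\zeta_{M_j}$.

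The codes converge in $\KK$ to a limit which is as close to $y$ as we wish. For every $j$, the limit has the same first $M_j$ runs and outputs as $y^{(j+1)}$. By Pinsker's inequality, it satisfies $\KL_{M_j}\ge\zeta_{M_j}^2$. \qed

\end{document}
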